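# Almost Correct Models and the Limits of Deep Phylogeny

Claude

*Autonomous unpublished manuscript*

A Markov model of sequence evolution identifies its tree when the model is exactly right. We ask what happens when it is almost right. At each site, every edge is exempted from the model independently with a small probability ε, and nothing is assumed about the exempt edges. For the symmetric two-state model with mutation probabilities between 1/8 and 1/2, we show that every ε > 0 destroys identifiability on sufficiently deep trees. Any part of the tree lying more than a fixed number of edges above the leaves can imitate any other arrangement of that part, exactly. This range extends below the Kesten–Stigum value 0.146, into the region where logarithmically many sites suffice under the exact model. The same imitation is possible near every positive transition matrix that forgets the root state. In contrast, for symmetric models with mutation probabilities bounded away from zero and at most 1/25, and for small ε, a method built on Fitch's parsimony algorithm recovers every binary tree on n taxa from O(log n) sites.

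Key words: phylogeny, identifiability, model misspecification, parsimony, Kesten–Stigum threshold.

## Introduction

Steel and Penny (2000) asked how much one has to assume about sequence evolution in order to recover a tree. Among the objections to maximum likelihood that they recorded is the suspicion that a suitable choice of model could deliver whichever tree one favors. They also proved a consistency theorem for parsimony (their Theorem 3) that needs only upper and lower bounds on conditional mutation probabilities. In that theorem, however, the number of states is allowed to grow with the number of taxa. We consider a fixed number of states, trees of any size, and a model that is correct to within an arbitrarily small tolerance.

For exact models, much is known. The tree is identifiable under mild conditions (Chang 1996). For the symmetric two-state model with mutation probabilities bounded away from 0 and 1/2, polynomially many sites suffice (Erdős et al. 1999). If these probabilities also stay below the Kesten–Stigum value

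$$p^*=\tfrac12\left(1-1/\sqrt2\right)\approx0.146,$$

then O(log n) sites suffice (Daskalakis, Mossel, and Roch 2011; Mihaescu, Hill, and Rao 2013). Likelihood attains this rate when edge lengths are discretized (Roch and Sly 2017). Above $p^*$, polynomially many sites are necessary (Mossel 2004). Thus $p^*$ is usually taken to separate the easy problems from the hard ones.

Identifiability can fail when the model is enlarged substantially. Examples arise from unrestricted rate distributions (Steel, Székely, and Hendy 1994), from mixtures of edge lengths (Matsen and Steel 2007; Štefankovič and Vigoda 2007; Matsen, Mossel, and Steel 2008), and from the absence of any common mechanism (Steel 2011). Our question is different, because we fix the range of edge lengths first and then let the departure from the model be as small as we please.

The closest earlier work concerns the root state rather than the tree. Hopkins and Li (2024) studied an adversary who may alter a randomly selected set of leaves of a d-ary tree. They proved that the root can still be inferred when the signal-to-noise ratio exceeds a constant multiple of log d. They also showed that an adversary who chooses the positions can erase the root by altering a vanishing fraction of the leaves. Our notion of an almost correct model adapts their random-position adversary to all edges of a phylogeny. Moitra, Perry, and Wein (2016) had earlier shown that a different adversary, who deletes parts of a random tree, can move the threshold for root reconstruction.

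We show that arbitrarily rare departures, at random positions, can make deep trees unidentifiable from sequences of any length, and that this happens even for some mutation probabilities below $p^*$. We then show that it does not happen when edges are sufficiently short. The proofs are in the appendix.

## What Is an Almost Correct Model?

Let T be a binary tree with n labeled leaves, directed away from an interior root vertex. A Markov model on T with r states consists of a root distribution and a transition matrix $M_e$ for each edge e. In the *Poisson model*, the root is uniform, a mutation occurs on e with probability $p_e$, and the r − 1 alternative states are equally likely. The case r = 4 is the Jukes–Cantor model.

One way to generate a site is as follows. Draw the root state. For each edge e and each state i, independently draw an outcome $\xi_e(i)$ from row i of $M_e$. Then assign states σ to the vertices by the rule

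$$\sigma_w=\xi_e(\sigma_v)\qquad\text{for } e=(v,w). \tag{1}$$

Now declare each edge *exempt* with probability ε, independently of everything else. An *ε-approximate process* is any random assignment of states that keeps the root state and obeys (1) on all edges that are not exempt. The states at the lower ends of exempt edges may depend on the root state, on all of the $\xi_e$, on the exempt set, and on further randomness. Sites are generated independently, and different sites may use different ε-approximate processes for the same Markov model.

This class includes every process in which the vertices are generated in an order respecting ancestry and each transition probability, conditional on the entire past, is at least 1 − ε times its model value. Small amounts of heterotachy, compositional drift, covarion behavior, and dependence between lineages are therefore covered. So are rare, randomly placed errors in an alignment whose values depend on the rest of the column. The process cannot choose where the model fails.

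## Can Any Favored Tree Be Made to Fit?

Choose an interior vertex $v_0$ and descendants $v_1,\dots,v_m$ such that each leaf below $v_0$ lies below exactly one of them. The part of T between $v_0$ and $v_1,\dots,v_m$ is a *backbone*. If no leaf is fewer than h edges below any of $v_1,\dots,v_m$, then the first h levels below these vertices form a *buffer of depth h*.

A *replacement* T′ is a binary tree, with a Markov model, obtained by substituting any other backbone joining $v_0$ to $v_1,\dots,v_m$. The new backbone may have any transition matrices. Everything else is unchanged.

A matrix with positive entries is *forgetful* if, when it is placed on all edges of a complete binary tree, the total variation distance between the leaf distributions for any two root states tends to zero with the height.

THEOREM 1. *Let $\mathcal U$ be one of the following sets of matrices:*

*(i) the two-state Poisson matrices with $1/8\le p\le1/2$;*

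*(ii) a sufficiently small neighborhood of a forgetful matrix M, on any number of states, where the neighborhood depends only on M.*

*For every ε > 0 there is an h, depending only on ε and $\mathcal U$, with the following property. Suppose that a backbone of T has a buffer of depth h whose matrices lie in $\mathcal U$, and let T′ be any replacement. Then some ε-approximate process on T has exactly the site pattern distribution of the Markov model on T′.*

The depth h does not depend on m or n. A backbone can therefore contain a fixed positive fraction of the edges of an arbitrarily large tree. If $v_0$ is the root, then a single distribution arises from all (2m − 5)!! backbones. Whatever the method and the sequence length, the reconstruction probability is at most 1/(2m − 5)!! for one of them.

The theorem can be read in two directions. If the data come from the exact model on T′, an investigator who favors T can fit their distribution perfectly with an almost correct model. If they come from the process on T, every method that is consistent for the exact model on T′ converges to T′. No test of model fit can reveal the error, since the test statistic has its null distribution.

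Part (i) includes the interval $1/8\le p<p^*$. There, the exact model retains information about ancestral states at every depth, and O(log n) sites recover the whole tree.

Part (ii) needs neither reversibility nor a common matrix across edges, and its neighborhood does not shrink with ε. A Jukes–Cantor matrix with 3/8 < p ≤ 3/4 is forgetful by an elementary percolation bound. A recent computer-assisted preprint (OpenAI 2026) proves forgetfulness for $\frac34(1-1/\sqrt2)\le p\le\frac34$, including the left endpoint, which is the Kesten–Stigum value for four states. Given that result, part (ii) reaches below the Kesten–Stigum value for DNA as well. Nothing else here depends on that preprint.

## How Mild Can the Departure Be?

The process in Theorem 1 acts on interior edges, and its choices may depend on outcomes lower in the tree. Either feature can be removed for a smaller range of models.

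THEOREM 2. *(a) Fix $p_0$ with $1-\sqrt3/2<p_0\le1/2$. Suppose that the buffer ends at the leaves and carries two-state Poisson matrices with $p_0\le p_e\le1/2$. There is a constant $C=C(p_0)$ such that, whenever $h\ge C\log(2/\varepsilon)$, the conclusion of Theorem 1 holds for a process that departs from the model only on pendant edges.*

*(b) Suppose that every buffer edge carries the same forgetful matrix M. For all $h\ge h_0(M,\varepsilon)$, the conclusion of Theorem 1 holds for a process of the following kind. The vertices are generated in breadth-first order, and each transition probability, conditional on all earlier states, lies between 1 − ε and 1 + ε times its model value.*

Since $1-\sqrt3/2\approx0.134$, part (a) also reaches below $p^*$. With four complete clades, it says that a randomly placed fraction $n^{-c}$ of the entries of an alignment can be edited, for some c > 0, so as to turn an exact sample from one tree into an exact sample from another. Its proof also shows that, on binary trees, the random-position adversary of Hopkins and Li cannot be withstood all the way to the Kesten–Stigum threshold.

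Part (b) uses conditional bounds of the kind in Steel and Penny's Theorem 3, which are also familiar from Santha and Vazirani (1986). Around a forgetful matrix, such bounds fail to determine large trees, however narrow they are.

## When Does Parsimony Restore Consistency?

One might suspect that an ε-approximate process can always hide a sufficiently deep tree. This is not so.

THEOREM 3. *Fix r ≥ 2 and 0 < a ≤ 1/25. There are constants $\varepsilon_0>0$ and C, and a reconstruction method, all depending only on r and a, with the following property. Let T be any binary tree on n leaves, carrying a Poisson model with $a\le p_e\le1/25$. Suppose that k sites are generated independently by $\varepsilon_0$-approximate processes. If 0 < δ < 1 and $k\ge C\log(n/\delta)$, then the method returns the unrooted tree T with probability at least 1 − δ.*

The tolerance $\varepsilon_0$ is independent of n, so each site may have a number of exempt edges proportional to n. The order log n is optimal even for the exact model, by comparing the number of trees with the number of data sets.

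The method computes Fitch's (1971) sets of states at the roots of clades and compares the sets of nearby clades. The idea of measuring distances between estimated ancestors comes from Mossel (2004) and Daskalakis, Mossel, and Roch (2011). Recursions for the accuracy of Fitch sets also have a long history (Steel and Charleston 1995). The extra property needed here is that, with high probability, no choice of states on the exempt edges can change a given Fitch set. The method does not minimize the total parsimony score, and we make no claim about its running time.

## What Remains to Be Determined?

For two states, reconstruction tolerates a fixed amount of misspecification when p ≤ 1/25, and tolerates none, uniformly in the size of the tree, when p ≥ 1/8. We have not located the boundary between these behaviors, nor proved that there is a single boundary. What the theorems establish is that both behaviors occur and that the Kesten–Stigum value does not separate them.

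The processes in Theorems 1 and 2 are designed to mislead, they involve dependence between lineages, and the required depth may be large. We do not suggest that real sequences evolve in this way. The conclusion concerns what has to be assumed. On short edges, it is enough to know that the model rarely fails. On the longer edges of Theorem 1, a guarantee for deep divergences also requires some assumption about how it fails.

## LITERATURE CITED

ARTSTEIN, Z. 1983. Distributions of random sets and random selections. Israel J. Math. **46**:313–324.

BIRKHOFF, G. 1957. Extensions of Jentzsch's theorem. Trans. Am. Math. Soc. **85**:219–227.

CHANG, J. T. 1996. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. Math. Biosci. **137**:51–73.

DASKALAKIS, C., E. MOSSEL, and S. ROCH. 2011. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. Probab. Theory Relat. Fields **149**:149–189.

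ERDŐS, P. L., M. A. STEEL, L. A. SZÉKELY, and T. WARNOW. 1999. A few logs suffice to build (almost) all trees (I). Random Struct. Algorithms **14**:153–184.

FITCH, W. M. 1971. Toward defining the course of evolution: minimum change for a specific tree topology. Syst. Zool. **20**:406–416.

HOPKINS, S. B., and A. LI. 2024. Adversarially-robust inference on trees via belief propagation. Proc. 37th Conference on Learning Theory.

KAHN, J., G. KALAI, and N. LINIAL. 1988. The influence of variables on Boolean functions. Pp. 68–80 *in* Proc. 29th Symposium on Foundations of Computer Science.

MATSEN, F. A., E. MOSSEL, and M. STEEL. 2008. Mixed-up trees: the structure of phylogenetic mixtures. Bull. Math. Biol. **70**:1115–1139.

MATSEN, F. A., and M. STEEL. 2007. Phylogenetic mixtures on a single tree can mimic a tree of another topology. Syst. Biol. **56**:767–775.

MIHAESCU, R., C. HILL, and S. RAO. 2013. Fast phylogeny reconstruction through learning of ancestral sequences. Algorithmica **66**:419–449.

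MOITRA, A., W. PERRY, and A. S. WEIN. 2016. How robust are reconstruction thresholds for community detection? Pp. 828–841 *in* Proc. 48th Symposium on Theory of Computing.

MOSSEL, E. 2004. Phase transitions in phylogeny. Trans. Am. Math. Soc. **356**:2379–2404.

O'DONNELL, R. 2014. Analysis of Boolean functions. Cambridge University Press, New York.

OPENAI. 2026. The reconstruction threshold for the ferromagnetic four-state Potts model. Preprint, github.com/openai/math.

ROCH, S., and A. SLY. 2017. Phase transition in the sample complexity of likelihood-based phylogeny inference. Probab. Theory Relat. Fields **169**:3–62.

SANTHA, M., and U. V. VAZIRANI. 1986. Generating quasi-random sequences from semi-random sources. J. Comput. Syst. Sci. **33**:75–87.

SINCLAIR, A. 1992. Improved bounds for mixing rates of Markov chains and multicommodity flow. Comb. Probab. Comput. **1**:351–370.

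STEEL, M. 2011. Can we avoid "SIN" in the house of "no common mechanism"? Syst. Biol. **60**:96–109.

STEEL, M., and M. CHARLESTON. 1995. Five surprising properties of parsimoniously colored trees. Bull. Math. Biol. **57**:367–375.

STEEL, M., and D. PENNY. 2000. Parsimony, likelihood, and the role of models in molecular phylogenetics. Mol. Biol. Evol. **17**:839–850.

STEEL, M. A., L. A. SZÉKELY, and M. D. HENDY. 1994. Reconstructing trees when sequence sites evolve at variable rates. J. Comput. Biol. **1**:153–163.

ŠTEFANKOVIČ, D., and E. VIGODA. 2007. Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. J. Comput. Biol. **14**:156–189.

## Appendix

### (a) Proof of Theorem 1

Consider a complete rooted binary tree of height h with matrices in $\mathcal U$. Let $\mu^i$ be the distribution of its leaf pattern when the root has state i. We will prove the following statement.

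(∗) *If h is large enough in terms of $\mathcal U$ and ε, then for all states s and t there is an ε-approximate process with root state s and leaf distribution exactly $\mu^t$.*

This implies the theorem. Follow (1) on every edge outside the buffer, and let $s_1,\dots,s_m$ be the states at $v_1,\dots,v_m$. Using fresh randomness, simulate the backbone of T′ from the state at $v_0$, obtaining $t_1,\dots,t_m$. In the buffer below $v_j$, apply (∗) to $(s_j,t_j)$, independently for different j. Conditional on all these states, the patterns at the bottom of the buffer are independent and have the distributions they would have on T′. The leaf pattern therefore has the required distribution.

To prove (∗), we write $\mu^t-\mu^s$ as a flow along changes of single leaves and bound its congestion, in the spirit of Sinclair (1992). This gives (∗) approximately. We then remove the error using the expansion of small sets, an idea going back to Kahn, Kalai, and Linial (1988).

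**Notation.** We may assume s ≠ t. Let β > 0 be a lower bound on all matrix entries. Let θ < 1 be an upper bound on the total variation distance between two rows of any one matrix. In case (i), take β = 1/8 and θ = 3/4.

A *branch* is an edge together with the subtree below it, and its *height* is the height of that subtree. For a branch B, let $\nu_B^i$ be its leaf distribution given state i at the top of the edge. For all states i and j,

$$\nu_B^i\ge\beta\nu_B^j,\qquad \mu^i\ge\beta^2\mu^j. \tag{2}$$

Define, pointwise,

$$\mu_*=\min_i\mu^i,\qquad U_B=\max_{i\ne j}\tfrac12(\nu_B^i+\nu_B^j),$$

and put $L_B=(\nu_B^1\nu_B^2)^{1/2}$ in case (i) and $L_B=\min_i\nu_B^i$ in case (ii).

For a leaf v, let $\mathcal B(v)$ be the set of h branches hanging off the path from the root to v. Their heights are 0, …, h − 1, and they partition the leaves other than v. Write $x_B$ for the restriction of a pattern x to B, and $\delta_x$ for the point mass at x.

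LEMMA 1. *There are numbers J(x, y) ≥ 0, indexed by the ordered pairs of patterns that differ at exactly one leaf, such that*

$$\mu^t-\mu^s=\sum_{x,y}J(x,y)(\delta_y-\delta_x).$$

*If x and y differ at v, then*

$$J(x,y)\le\theta^h\prod_{B\in\mathcal B(v)}U_B(x_B),\qquad \mu_*(x)\ge\beta^3\prod_{B\in\mathcal B(v)}L_B(x_B). \tag{3}$$

*Proof.* We construct J by induction on h, for all pairs s ≠ t. For h = 0, take J(s, t) = 1 and all other values zero. Otherwise, let A and B be the two branches at the root. Then

$$\mu^t-\mu^s=(\nu_A^t-\nu_A^s)\otimes\frac{\nu_B^s+\nu_B^t}{2}+\frac{\nu_A^s+\nu_A^t}{2}\otimes(\nu_B^t-\nu_B^s).$$

Couple rows s and t of the top matrix of A maximally. This expresses $\nu_A^t-\nu_A^s$ as a nonnegative combination, of total weight at most θ, of differences $\mu^{t'}-\mu^{s'}$ for the subtree below that edge. Do the same for B and apply the induction hypothesis. This gives J and its upper bound.

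For the lower bound, condition on the states at the interior vertices of the path to v. The branches in $\mathcal B(v)$ are then independent, and v has state $x_v$ with probability at least β. In case (ii), this gives $\mu^i(x)\ge\beta\prod L_B(x_B)$ for every i.

In case (i), first take a uniform root, and let $i(B)$ be the state at the top of B. Each $i(B)$ is uniform, so Jensen's inequality gives

$$\tfrac12(\mu^1+\mu^2)(x)\ge\beta\,E\prod_B\nu_B^{i(B)}(x_B)\ge\beta\exp\sum_BE\log\nu_B^{i(B)}(x_B)=\beta\prod_BL_B(x_B).$$

Now apply (2). ∎

For λ > 1, put

$$I(B)=\sum_z U_B(z)^\lambda\big/L_B(z)^{\lambda-1},$$

where z ranges over the patterns on B. By (2), $I(B)\le\beta^{1-2\lambda}$ for every branch.

LEMMA 2. *In each case of Theorem 1, one can choose λ and $I_0\ge1$, with $2\theta^\lambda I_0<1$, such that $I(B)\le I_0$ for every branch whose height exceeds a constant depending only on $\mathcal U$.*

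*Proof in case (ii).* Fix β and θ valid throughout some neighborhood of M, and choose λ with $2\theta^\lambda<1/2$. We have

$$I(B)\le I^*(B):=\sum_z\max_{i,j}\ \nu_B^i(z)^\lambda\big/\nu_B^j(z)^{\lambda-1}.$$

Suppose first that all matrices equal M. The ratios $\nu_B^i/\nu_B^j$ are bounded by (2), and $\sum_z(\max_i\nu_B^i(z)-\min_i\nu_B^i(z))$ tends to zero with the height. Hence $I^*(B)\to1$.

Fix a height at which $I^*<2$. By continuity, this inequality persists at that height when all matrices lie in a small enough neighborhood $\mathcal U$ of M. The pattern on a taller branch is obtained from the states at that level through a channel that does not depend on the top state. The summand in $I^*$ is a convex, positively homogeneous function of $(\nu_B^i(z))_i$, so a channel cannot increase $I^*$. Take $I_0=2$.

*Proof in case (i).* Write $\nu_B^1=U_B(1+X)$ and $\nu_B^2=U_B(1-X)$. Here $U_B$ is a probability distribution under which X is symmetric, and $L_B=U_B\sqrt{1-X^2}$. Take λ = 5, so that

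$$I(B)=E(1-X^2)^{-2}.$$

Let $u_k$ and $y_k$ be the suprema of $\max|X|$ and $EX^2$ over branches of height k.

We use the standard posterior recursion. If B has top edge e and child branches $B_1$ and $B_2$, then

$$X=(1-2p_e)\frac{X_1+X_2}{1+X_1X_2},\qquad U_B=(1+X_1X_2)\,U_{B_1}\otimes U_{B_2}.$$

Thus $u_0\le\theta$ and $u_{k+1}\le2\theta u_k/(1+u_k^2)$. For any bound θ ∈ (1/2, 1), this recursion is increasing on [0, 1], and its positive iterates converge to $\sqrt{2\theta-1}$. Therefore

$$\limsup_k u_k^2\le2\theta-1. \tag{4}$$

For θ = 3/4, the right side is 1/2.

Put $A_j=X_j^2$. Averaging over the sign of $X_1$ under the product distribution gives

$$EX^2\le\theta^2E_\otimes\frac{(X_1+X_2)^2}{1+X_1X_2}=\theta^2E_\otimes\left[A_1+A_2-A_1A_2\,\frac{2-A_1-A_2}{1-A_1A_2}\right].$$

The last fraction decreases in each argument, so it is at least 2/(1 + w) when $A_1,A_2\le w<1$. Moreover, $z_1+z_2-2z_1z_2/(1+w)$ increases in each argument on $[0,w]^2$. For every w ∈ (1/2, 1) and all large k, it follows that

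$$y_{k+1}\le\frac9{16}\left(2y_k-\frac{2y_k^2}{1+w}\right).$$

Hence $\limsup y_k\le(1+w)/9$. Letting w decrease to 1/2 gives $\limsup y_k\le1/6$.

By convexity, $(1-z)^{-2}\le1+z\big((1-w)^{-2}-1\big)/w$ on [0, w], and the slope tends to 6 as w decreases to 1/2. So the limit superior of I(B) with increasing height is at most 2, uniformly over branches. Since $2\theta^5\cdot2=243/256<1$, any $I_0$ slightly greater than 2 will do. ∎

Fix ρ ∈ (0, 1). Call a pair (x, y) *overloaded* if $J(x,y)>\rho\mu_*(x)/r$, and let η be the sum of J over the overloaded pairs. By Lemmas 1 and 2,

$$\eta\le\left(\frac r\rho\right)^{\lambda-1}\sum_{x,y}\frac{J(x,y)^\lambda}{\mu_*(x)^{\lambda-1}}\le r^2\left(\frac r{\rho\beta^3}\right)^{\lambda-1}\sum_v\theta^{\lambda h}\prod_{B\in\mathcal B(v)}I(B)\le C'(2\theta^\lambda I_0)^h, \tag{5}$$

where $C'$ depends only on ρ and $\mathcal U$. In particular, η → 0 as h → ∞.

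For a set S of patterns and a set R of leaves, let $S_R$ be the set of patterns that agree outside R with some member of S. A random set has *density ρ* if it contains each element independently with probability ρ.

LEMMA 3. *If R is a random set of leaves of density ρ, then $E\mu^s(S_R)\ge\mu^t(S)-\eta$ for every S.*

*Proof.* Suppose that $x\notin S_R$ and $y\in S_R$ differ only at v. Then $x\in S_{R\cup\{v\}}\setminus S_R$, and there are fewer than r choices of y for each x and v. Bounding the flow into $S_R$ gives

$$(\mu^t-\mu^s)(S_R)\le\eta+\rho\sum_v\mu_*(S_{R\cup\{v\}}\setminus S_R). \tag{6}$$

For 0 ≤ τ ≤ 1, put $\mu_\tau=(1-\tau)\mu^t+\tau\mu^s$. Let $G(\tau)=E\mu_\tau(S_R)$, where R now has density ρτ. Differentiating this polynomial,

$$G'(\tau)=E(\mu^s-\mu^t)(S_R)+\rho\sum_vE\,\mu_\tau(S_{R\cup\{v\}}\setminus S_{R\setminus\{v\}}).$$

Since $\mu_\tau\ge\mu_*$ and $S_{R\setminus\{v\}}\subseteq S_R$, inequality (6) gives $G'\ge-\eta$. Thus $G(1)\ge G(0)-\eta$. ∎

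Next, consider the product space of the maps $\xi_e$, with one coordinate for each edge. Every value of a coordinate has probability at least $\beta^r$. For an event A in this space and a set R of edges, let $A_R$ be the set of ξ that agree outside R with some member of A.

LEMMA 4. *There is c ∈ (0, 1), depending only on ρ, β, and r, such that a random edge set R of density ρ satisfies*

$$E\,P(A_R)\ge P(A)^{1-c},\qquad 1-E\,P(A_R)\le(1-P(A))^{1+c}.$$

*Proof.* Let $N_\gamma$ be the averaging operator that keeps each coordinate with probability γ and resamples it otherwise. We use the general hypercontractivity theorem (O'Donnell 2014, chapter 10): on a product of finite probability spaces whose atoms all have probability at least α,

$$\|N_\gamma f\|_2\le\|f\|_{q/(q-1)}\quad\text{whenever } q>2 \text{ and } 0\le\gamma\le\alpha^{1/2-1/q}(q-1)^{-1/2}.$$

Take $\alpha=\beta^r$. Choose q close enough to 2 that $\gamma=\sqrt{1-\rho}$ is allowed, and put c = 1 − 2/q.

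Let W be the conditional probability of A given R and the coordinates outside R. Then $EW=P(A)$ and

$$EW^2=\langle 1_A,N_{1-\rho}1_A\rangle=\|N_\gamma1_A\|_2^2\le P(A)^{1+c}.$$

Since $\xi\in A_R$ exactly when W > 0, the Cauchy–Schwarz inequality gives the first claim. For the second, use $P(W=0)\le E(1-W)^2$ and apply the same bound to the complement of A. ∎

**Completion of the proof.** Start from root state s. Let Γ be the random set of leaf patterns that can be obtained, given ξ and the exempt set, by choosing states on the exempt edges.

We use the probabilistic form of Hall's marriage theorem (Artstein 1983). A random nonempty subset Γ of a finite set has a randomized selection with distribution π if and only if $P(\Gamma\cap S\ne\emptyset)\ge\pi(S)$ for every S. It is therefore enough to prove

$$H(S):=P(\Gamma\cap S\ne\emptyset)\ge\mu^t(S).$$

Put ρ = ε/2, take c from Lemma 4, and choose ζ ∈ (0, 1/2) with $\zeta^c\le\beta^2$. By (5), we may choose h so large that $\eta\le c\beta^2\zeta^2$. Write $z=\mu^s(S)$.

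If z ≤ ζ, then Lemma 4 and (2) give

$$H(S)\ge z^{1-c}\ge z/\beta^2\ge\mu^t(S).$$

If 1 − z ≤ ζ, they give

$$1-H(S)\le(1-z)^{1+c}\le\beta^2(1-z)\le1-\mu^t(S).$$

Finally, suppose that ζ < z < 1 − ζ. We can couple the exempt set so that it contains two independent sets of density ρ: a subset $R_1$ of the pendant edges, identified with their leaves, and a subset $R_2$ of all the edges. Put $Z=\mu^s(S_{R_1})$. Then Z ≥ ζ, and $EZ\ge\mu^t(S)-\eta$ by Lemma 3.

Condition on $R_1$, and apply Lemma 4 with $R_2$ to the event that the model pattern lies in $S_{R_1}$. Since $Z^{-c}\ge1+c(1-Z)$, we obtain

$$H(S)\ge EZ^{1-c}\ge EZ+c\zeta(1-EZ)\ge\mu^t(S)-\eta+c\zeta\big(1-\mu^t(S)\big).$$

By (2), $1-\mu^t(S)\ge\beta^2\zeta$, so the right side is at least $\mu^t(S)$. This proves (∗), and hence Theorem 1. ∎

### (b) Proof of Theorem 2

*Part (a).* Choose θ with $1/2<\theta<\sqrt3-1$ and $\theta\ge1-2p_0$. With X as in Lemma 2, inequality (3) gives

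$$\frac{J(x,y)}{\mu_*(x)}\le\beta^{-3}\prod_{B\in\mathcal B(v)}\frac{\theta}{\sqrt{1-X_B^2}}\le\beta^{-3}\prod_{k=0}^{h-1}\frac\theta{\sqrt{1-u_k^2}}.$$

The factors are bounded because $u_k\le\theta$. By (4), their limit superior is at most $\theta/\sqrt{2-2\theta}$, which is less than 1 because $\theta^2+2\theta<2$. The product therefore decays exponentially in h.

Take ρ = ε. For $h\ge C\log(2/\varepsilon)$, no pair is overloaded, so η = 0. Lemma 3 is then exactly Hall's condition for converting $\mu^s$ into $\mu^t$ by changing exempt leaves alone. Combine these conversions as at the start of section (a).

*Part (b).* On a complete tree of height h, let P be the Markov process with root state s. Put $\Lambda=\mu^t/\mu^s$, regarded as a function of the leaves, and let Q have density Λ with respect to P. The leaf distribution of Q is $\mu^t$. In breadth-first order,

$$\frac{Q(\sigma_w=i\mid\text{past})}{P(\sigma_w=i\mid\text{past})}=\frac{E_P[\Lambda\mid\text{past},\sigma_w=i]}{E_P[\Lambda\mid\text{past}]}. \tag{7}$$

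We show that this ratio is uniformly close to 1.

The projective distance between positive vectors f and g is $\max_{i,j}\log(f_ig_j/f_jg_i)$. Multiplication by a fixed positive matrix contracts it by a factor γ < 1 (Birkhoff 1957). Multiplying both vectors coordinatewise by the same positive vector preserves it.

Suppose that w has depth d, and change the leaf states at or below w arbitrarily. By (2), the likelihood vector of the branch leading to w moves by projective distance at most 2 log(1/β). Following the likelihood recursion to the root shows that log Λ changes by at most $2\gamma^{d-1}\log(1/\beta)$. Given the past, the other leaves are independent of $\sigma_w$ under P. Hence there is a D, independent of h, such that (7) lies in [1 − ε, 1 + ε] whenever d > D.

If d ≤ D, each conditioning event in (7) has probability at least $\beta^{2^{D+1}}$. Forgetfulness says that $E_P|\Lambda-1|\to0$ as h → ∞. So both conditional expectations tend to 1, uniformly over these events, and the same bounds hold for large h.

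Combine these processes as in section (a). The bounds hold conditional on the simulated states $t_1,\dots,t_m$, and they survive averaging over those states. Each conditional transition law is at least 1 − ε times the model law. It can thus be realized by following (1) when the edge is not exempt and sampling from the normalized remainder when it is. ∎

### (c) Proof of Theorem 3

Fitch's algorithm gives each leaf the set containing its state. It gives an interior vertex the intersection of its children's sets if that is nonempty, and their union otherwise. Write $F_v$ for the set at v.

LEMMA 5. *Consider a Poisson model with all $p_e\le0.04$ on a rooted binary tree. Declare edges wild with density $\rho\le10^{-6}$, independently of the states. A wild edge may pass any nonempty set upward in place of the set computed below it. At every vertex v,*

$$P(F_v=\{\sigma_v\})\ge0.85,\qquad P(\text{some choice on the wild edges changes }F_v)\le1000\rho.$$

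*Proof.* By symmetry, the probabilities below do not depend on the state at the top of the subtree concerned, and events in its two branches are independent.

Call an edge (v, w) *exact* if $F_w=\{\sigma_v\}$, and say that it *misses* if $\sigma_v\notin F_w$. We claim that an edge is inexact with probability at most q = 0.15 and misses with probability at most u = 0.053. This holds for pendant edges. Suppose that it holds for the two edges below w.

For $F_w$ to omit $\sigma_w$, both edges must be inexact and at least one must miss. This has probability at most $2uq-u^2<0.0131$. For $F_w\ne\{\sigma_w\}$, both edges must be inexact or at least one must miss. This has probability at most $q^2+2u(1-q)=0.1126$. Allowing for a mutation on the edge above w gives

$$0.04+0.96(0.0131)<u,\qquad 0.04+0.96(0.1126)<q.$$

This completes the induction and proves the first assertion.

Call a vertex *unstable* if some choice on the wild edges changes its set. Call it *loose* if it is unstable and some choice gives it a set omitting its own state. Put x = 1000ρ. We show by induction that these events have probabilities at most x and 0.305x. Leaves are never unstable.

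Call an edge (v, w) unstable if it is wild or w is unstable. Call it loose if it is wild, or w is loose, or w is unstable and the edge carries a mutation. By induction, these events have probabilities at most 1.001x and 0.346x. An unstable edge that is not loose always passes a set containing $\sigma_v$.

Let $\mathcal E$ be the event that both edges below v are unstable, or that one is unstable and the other is inexact. Since x ≤ 0.001,

$$P(\mathcal E)\le(1.001x)^2+2(0.15)(1.001x)\le0.302x.$$

Outside $\mathcal E$, if one edge is unstable, the other always passes $\{\sigma_v\}$. The set at v then always contains $\sigma_v$, and it always equals $\{\sigma_v\}$ unless the unstable edge is loose. So v is loose with probability at most 0.302x, and unstable with probability at most 0.302x + 2(0.346x) ≤ x. ∎

A *clade* is a component obtained by deleting an edge of an unrooted tree, rooted at its end of that edge. Let $F_A$ be the Fitch set at the root of clade A. We compare its value under an ε-approximate process with its *model value*, obtained by following (1) on every edge.

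LEMMA 6. *Under the hypotheses of Theorem 3, and for small ε, these values differ with probability at most $\omega=2001\sqrt\varepsilon+\varepsilon(r/a)^r$.*

*Proof.* Mark edges with density $\sqrt\varepsilon$, independently of everything else. Call an edge wild if it is marked or exempt. The wild edges have density between $\sqrt\varepsilon$ and $2\sqrt\varepsilon$.

Let v be the root of A. Consider the component containing v after the wild edges of T are deleted, and let w be its vertex nearest the root of T. If w has its model state, so does the whole component. This is automatic if w is the root of T.

Otherwise, the edge above w is the first wild edge on the path upward from v. Its conditional probability of being exempt is at most $\sqrt\varepsilon$. Continue upward beyond this edge. Each map $\xi_e$ is constant with probability at least $\gamma=(a/r)^r$, and a constant map on a nonexempt edge erases any earlier discrepancy. The probability of meeting an exempt edge with no constant map encountered before it is at most $\sum_{j\ge0}\varepsilon(1-\gamma)^j=\varepsilon/\gamma$. So w has its model state except with probability at most $\sqrt\varepsilon+\varepsilon/\gamma$.

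When it does, the actual computation of $F_A$ is one of the modified computations allowed in Lemma 5. That lemma applies to every clade, because the Poisson model can be rerooted at v. It contributes at most $2000\sqrt\varepsilon$. ∎

We also need to know that local comparisons determine a tree. A *cherry* is a pair of leaves with a common neighbor. Distances in what follows count edges.

LEMMA 7. *Let $T_1$ and $T_2$ be binary trees on the same set of at least four leaves, with no common cherry. Suppose that the leaves of each cherry of either tree are within distance K in the other. Then the trees resolve differently some four leaves whose pairwise distances, in one of the trees, are at most 3K + 4.*

*Proof.* Suppose not, and let {x, y} be a cherry of $T_1$. The path from x to y in $T_2$ has at least two interior vertices. Call such a vertex w *deep* if the subtree hanging off the path at w has no leaf within distance K + 2 of w.

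If two of these vertices were not deep, their subtrees would supply leaves z and z′ whose connecting path meets the path from x to y. These four leaves would have pairwise distances at most 3K + 4, whereas $T_1$ resolves them as xy|zz′. So we can choose a deep vertex w. Assign to {x, y} the neighbor q of w that is off the path. This is an interior vertex of $T_2$ adjacent to no leaf.

The assignment is injective. Suppose that another cherry {x′, y′} yields the same q, through a vertex w′. If w′ = w, the paths from x to y and from x′ to y′ meet, and the four leaves have pairwise distances at most 2K. This contradicts the resolution xy|x′y′ in $T_1$. If w′ ≠ w, the path from x′ to y′ avoids q and lies in the subtree hanging at w. Then x′ is within K + 2 of w, which is again a contradiction.

In a binary tree with at least four leaves, the number of interior vertices adjacent to no leaf is two less than the number of cherries. Thus $T_1$ has fewer cherries than $T_2$. By symmetry, $T_2$ has fewer than $T_1$, which is impossible. ∎

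**The method.** For rooted binary trees A and B on disjoint sets of taxa, let $\hat c(A,B)$ be the average over sites of

$$\frac1{r-1}\left(r\,\frac{|F_A\cap F_B|}{|F_A|\,|F_B|}-1\right)\in[-1,1].$$

Put $z_j=0.4(0.92)^j$. Choose an integer K ≥ 3 with $(1-a)^K<z_2/2$, and let D = 3K + 4. *Accept* a candidate binary tree if its pairwise disjoint clades satisfy these three conditions:

1. If the roots of A and B are at distance j ≤ D, then $\hat c(A,B)\ge z_j$.
2. If $\hat c(A,B)\ge z_2$, then their roots are within distance K.
3. If all six values of $\hat c$ among four clades are at least $z_D$, then the pairing displayed by the candidate has a strictly larger product of its two $\hat c$ values than either other pairing.

Return an accepted tree if there is one, and an arbitrary tree otherwise.

**At most one tree is accepted.** Suppose that two distinct trees are accepted. Repeatedly contract a common cherry to a leaf. This ends with two trees on at least four leaves and with no common cherry. Each remaining leaf represents the same rooted clade in both original trees, so the corresponding values of $\hat c$ coincide. Conditions 1 and 2 give the hypothesis of Lemma 7, while conditions 1 and 3 contradict its conclusion.

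**The true tree is accepted with probability at least 1 − δ.** Under the exact model, draw a state uniformly from $F_A$. By symmetry, this is the output of a Poisson channel applied to the root state of A. By Lemma 5, the nontrivial eigenvalue $\kappa_A$ of this channel lies in [0.7, 1]. For disjoint clades of T, the mean of $\hat c(A,B)$ under the exact model is therefore

$$c(A,B)=\kappa_A\kappa_B\prod_e\left(1-\frac{r p_e}{r-1}\right),$$

where the product is over the path between their roots. If this path has j edges, then

$$0.49(0.92)^j\le c(A,B)\le(1-a)^j.$$

For four disjoint clades, the product for the true pairing is at least $(1-a)^{-2}$ times the product for either other pairing. Consequently, there is a ζ > 0, depending only on a, such that T satisfies conditions 1–3 whenever $|\hat c-c|\le\zeta$ for all its pairs of disjoint clades. In condition 3, the lower bound $z_D$ ensures that these absolute errors are also small relative errors.

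Choose $\varepsilon_0$ so small that Lemma 6 applies and 2ω ≤ ζ/2. The actual mean of each $\hat c(A,B)$ is then within ζ/2 of c(A, B). The tree T has fewer than 4n clades. By Hoeffding's inequality, the probability that some pair has $|\hat c-c|>\zeta$ is at most

$$32n^2\exp(-k\zeta^2/8).$$

This is at most δ when $k\ge C\log(n/\delta)$ for a suitable C. ∎
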